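\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{A Phase Transition in the Burn-in of Metropolis--Hastings\\ with Averaged Acceptance Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metropolis--Hastings with averaged acceptance ratios was introduced in order to shorten the burn-in of Markov chain Monte Carlo. We show that its Rao-Blackwellised version, which averages over all $M^{T}$ paths through $M$ particles at each of $T$ times, can shorten it from exponential to polylogarithmic in $T$. We consider state-space and independent latent variable models on a compact convex parameter space, with densities that are bounded above and below and Lipschitz in the parameter. The normalised log-likelihood is assumed to converge, with two derivatives, to a function whose global maximum is unique, interior and non-degenerate. It may have any number of other local maxima. With a multiscale random walk proposal and $O(\log T)$ conditional SMC refreshments per iteration, a number of particles independent of $T$ gives a mixing time $O(\log^{2}T)$ from every initial state, at total cost $O(T\log^{3}T)$. When the other stationary points are also regular, we give a criterion for each $M$, in terms of an expected log acceptance ratio. If it is positive the bound above holds; if it is negative the mixing time is exponential in $T$ for every proposal. For each $M$ there is a model in which passing from $M$ to $M+1$ particles takes the algorithm from the second case to the first, so the gain is exponential even on a serial machine. When the criterion is negative for $M=1$, particle Gibbs and averaging over subexponentially many sampled paths are exponentially slow for any number of particles.
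\end{abstract}
{\footnotesize Keywords: Burn-in; EM algorithm; Intractable likelihood; Markov chain Monte Carlo; Mixing time; Multimodality; Particle MCMC; State-space models.}

\section{Introduction}

Let $\pi(\theta,z)\propto\eta(\theta)p_{\theta}(z)$ be the posterior density of a parameter $\theta$ and of latent variables $z=z_{1:T}$, one for each of $T$ observations. If the likelihood $L(\theta)=\int p_{\theta}$ could be evaluated, one could run the marginal Metropolis--Hastings (MH) algorithm, which draws $\vt\sim q(\theta,\cdot)$ and accepts it with probability $\min\{1,r(\theta,\vt)\}$, where
\[
r(\theta,\vt):=\frac{\eta(\vt)q(\vt,\theta)L(\vt)}{\eta(\theta)q(\theta,\vt)L(\theta)}.
\]
Usually it cannot, and one runs instead a $\pi$-invariant Markov kernel $P$ on pairs $(\theta,z)$. This paper is about the burn-in of such kernels, measured by the mixing time
\[
\tmix(P):=\min\Big\{n:\ \sup_{\theta,z}\|P^{n}((\theta,z),\cdot)-\pi\|_{\mathrm{TV}}\le1/4\Big\}.
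\]
The difficulty is that $L$ often has several local maxima, separated by valleys whose logarithmic depth grows in proportion to $T$. We shall use the following test case, in which the likelihood stays fixed while the dependence between $\theta$ and $z$ varies.

\begin{example}[A likelihood with two modes]\label{ex:run}
Let $\theta$ have a uniform prior on $[-1,3]$ and put $\mu(\theta):=(2\theta^{3}-9\theta^{2}+12\theta)/24$. The pairs $(Z_{t},Y_{t})$ are independent. The latent variable $Z_{t}$ has density proportional to $\exp\{-s(z-\theta)^{2}\}$ on $[-1,3]$, and the observation $Y_{t}\in\{-1,1\}$ has conditional mean $\mu(\theta)+\epsilon(Z_{t}-\E_{\theta}Z_{t})$. Here $s\ge0$ and $0\le\epsilon\le1/100$, and the likelihood depends on neither. For data generated with $\theta=0$,
\[
T^{-1}\log L(\theta)\longrightarrow\tfrac12\log\{1-\mu(\theta)^{2}\}-\log2 .
\]
The limit has its global maximum at $0$, a local minimum at $1$ and a local maximum at $2$. The last carries exponentially little posterior mass, but a chain started there must leave it.
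\end{example}

\subsection{Conditioning on the latent variables}

Gibbs and particle Gibbs samplers \citep{ADH} update $\theta$ given $z$, at a cost linear in $T$. For hierarchical models, \citet{AZ} bound the mixing time of the Gibbs sampler uniformly in $T$ from a warm start. For fixed $\theta$, \citet{KLSV} show that conditional sequential Monte Carlo (cSMC) with backward sampling forgets $z$ in $O(\log T)$ steps. Neither result concerns a chain started in the wrong mode. The Gibbs sampler is closely related to the EM algorithm \citep{SR}, which can be trapped by poor local maxima \citep{Jin}, and cold starts are known to be a serious obstacle for local MCMC methods \citep{BMNW}.

\subsection{Estimating the likelihood or the likelihood ratio}

Pseudo-marginal algorithms \citep{AR} can imitate the long jumps of the marginal algorithm. They require a number of particles proportional to $T$, and so cost order $T^{2}$ per iteration \citep{DPDK}. Recycling reduces the number of simulations in independent models, but not the number of density evaluations \citep{LTZ}. Estimating the ratio $L(\vt)/L(\theta)$ directly is cheaper \citep{DDP,YAD}. The analyses in those two papers concern chains in equilibrium and steps of length $T^{-1/2}$, for which the estimator is accurate.

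\citet{AYDC} introduced MH with averaged acceptance ratios (MHAAR) with the aim of reducing burn-in. Their Rao-Blackwellised version, MHAAR-RB, averages over all paths through the particles of a cSMC. Related ensemble updates appear in \citet{SN} and \citet{FDJ}; see also \citet{Cor}. \citet{AYDC} compute the reduction of burn-in for a two-state chain, and observe in experiments that it can outweigh the extra cost on a serial machine. In contrast, averaging independent likelihood estimates \citep{Bornn,STL} or using several proposals \citep{PZ} gives a gain that is at most linear in the extra work.

\subsection{Contribution}

We analyse the burn-in of MHAAR-RB with a fixed number $M$ of particles. Throughout, the parameter space is compact and the model densities are bounded above and below.

For a jump between modes, the estimated ratio is typically wrong by a factor exponential in $T$. The decision based on it can nevertheless be right. In Section~\ref{sec:alg} we show that the estimation error costs at most $KT|\vt-\theta|^{2}/M$ on the logarithmic scale. In a regular identifiable model, a jump to the global mode gains about $\kappa T|\vt-\theta|^{2}$ or more, for some $\kappa>0$. The comparison between the two does not involve $T$.

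In Section~\ref{sec:burn} we deduce that, for such models and a multiscale proposal, any $M>K/\kappa$ gives a mixing time $O(\log^{2}T)$. Each iteration includes $O(\log T)$ refreshments of $z$. We know of no earlier bound of near-linear total cost, from arbitrary initial states, for a $\pi$-invariant sampler with an intractable multimodal likelihood. Under a regularity condition on the other stationary points, we then identify which values of $M$ are fast and which are exponentially slow, apart from a borderline case. In Section~\ref{sec:erg} we show that for ergodic data the criterion has a deterministic limit, and that for independent latent variables it defines a single threshold in $M$. We also treat several global maxima. The proofs are in the Appendices.

\section{Averaging over all paths of a cSMC}\label{sec:alg}

\subsection{The model and the algorithm}

Let $\Theta\subset\mathbb{R}^{d}$ be compact and convex with non-empty interior, and let $\lambda$ be a probability measure on a standard Borel space $\mathsf{Z}$. For $t\ge1$ let $f_{t,\theta}$ be a transition density with respect to $\lambda$, where $f_{1,\theta}$ does not depend on its first argument. Let $g_{t,\theta}$ be the likelihood of the $t$-th observation given the latent state. Put
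\[
\gamma_{t,\theta}(x,x'):=f_{t,\theta}(x,x')g_{t,\theta}(x'),\qquad p_{\theta}(z):=\prod_{t=1}^{T}\gamma_{t,\theta}(z_{t-1},z_{t}),
\]
and write $L(\theta):=\int p_{\theta}\,\dd\lambda^{\otimes T}$, $\pi_{\theta}:=p_{\theta}/L(\theta)$ and $\ell_{T}:=T^{-1}\log L$. We use $\pi$ for both the joint posterior and its $\theta$-marginal. The observations are fixed until Section~\ref{sec:erg}.

\begin{description}
\item[(A1)] There is $b\ge2$ such that $\eta$ and all $f_{t,\theta}$, $g_{t,\theta}$ take values in $[1/b,b]$, and $\log f_{t,\theta}$, $\log g_{t,\theta}$ are $b$-Lipschitz in $\theta$.
\end{description}

A cSMC with parameter $\zeta$ and reference path $z$ generates $\bv=(v_{t}^{i})\in\mathsf{Z}^{MT}$ as follows. At time $t$ it places $z_{t}$ at a uniformly chosen position $k_{t}$ and draws the other $M-1$ particles independently from $m_{t}$, where $m_{1}:=f_{1,\zeta}$ and
\[
m_{t}(x):=\frac{\sum_{j}g_{t-1,\zeta}(v_{t-1}^{j})f_{t,\zeta}(v_{t-1}^{j},x)}{\sum_{j}g_{t-1,\zeta}(v_{t-1}^{j})}\in[1/b,b].
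\]
Define $\psi_{\zeta}(\bv):=\prod_{t,i}m_{t}(v_{t}^{i})$ and
\begin{equation}\label{eq:Lhat}
\hat L_{\zeta}(\theta):=\frac{1}{M^{T}}\sum_{\bk\in\{1,\dots,M\}^{T}}\ \prod_{t=1}^{T}\frac{\gamma_{t,\theta}(v_{t-1}^{k_{t-1}},v_{t}^{k_{t}})}{m_{t}(v_{t}^{k_{t}})}.
\end{equation}
A forward recursion evaluates this sum in $O(M^{2}T)$ operations. Given $(\theta,z)$, the MHAAR-RB update $U_{M}$ is:
\begin{enumerate}
\item Draw $\vt\sim q(\theta,\cdot)$, rejecting at once if $\vt\notin\Theta$. Choose $\zeta$ uniformly from $\{\theta,\vt\}$.
\item Generate $\bv$ by a cSMC with $M$ particles, parameter $\zeta$ and reference path $z$.
\item With probability
\[
\min\Big\{1,\frac{\eta(\vt)q(\vt,\theta)\hat L_{\zeta}(\vt)}{\eta(\theta)q(\theta,\vt)\hat L_{\zeta}(\theta)}\Big\}
\]
return $\vt$ and a path through $\bv$, drawn in proportion to its term in $\hat L_{\zeta}(\vt)$. Otherwise return $(\theta,z)$.
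\end{enumerate}
Up to the labelling of particles this is Algorithm~5 of \citet{AYDC}, with their choice $\zeta_{1}(\theta,\vt)=\theta$; their backward sampling probabilities are proportional to the terms of $\hat L_{\zeta}(\zeta)$. For independent latent variables it is their Algorithm~3 without annealing. For $M=1$ it is an MH update of $\theta$ given $z$.

If $z\sim\pi_{\theta}$, the joint density of $(\bk,\bv)$ is $\psi_{\zeta}(\bv)/L(\theta)$ times the term indexed by $\bk$ in \eqref{eq:Lhat}. Hence $\bv$ has density
\[
\Psi_{\theta,\zeta}(\bv):=\psi_{\zeta}(\bv)\hat L_{\zeta}(\theta)/L(\theta),
\]
and we write $\PP_{\theta,\zeta}$ and $\E_{\theta,\zeta}$ for the corresponding probability and expectation. In equilibrium, accepted moves have a density in $(\theta,\vt,\zeta,\bv)$ equal to
\begin{equation}\label{eq:flow}
\frac{\psi_{\zeta}(\bv)}{2\bar L}\min\big\{\eta(\theta)q(\theta,\vt)\hat L_{\zeta}(\theta),\ \eta(\vt)q(\vt,\theta)\hat L_{\zeta}(\vt)\big\},\qquad\bar L:=\int\eta L .
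\end{equation}
Given these variables, the old and new paths are independent and selected by the same rule, at $\theta$ and $\vt$ respectively. Thus $U_{M}$ is $\pi$-reversible.

We also refresh $z$ at fixed $\theta$. By Theorem~1 and Proposition~2 of \citet{KLSV}, there is a number of particles depending only on $b$ for which the cSMC kernel with backward sampling, $R_{\theta}$, satisfies
\begin{equation}\label{eq:refresh}
\sup_{z}\|R_{\theta}^{n}(z,\cdot)-\pi_{\theta}\|_{\mathrm{TV}}\le T2^{-n}.
\end{equation}
Moreover $R_{\theta}$ is $\pi_{\theta}$-reversible, with spectrum in $[0,1/2]$ on centred functions. Write $R$ for the resulting kernel on $(\theta,z)$. One iteration of the sampler that we study is
\[
P_{M}:=U_{M}R^{\lceil2\log_{2}T\rceil},
\]
and costs $O(M^{2}T+T\log T)$. The refreshment does not depend on $M$, so any change with $M$ is due to the averaging.

\subsection{Motivation: an idealised chain}

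If the refreshment were an exact draw from $\pi_{\theta}$, the parameter would follow a $\pi$-reversible Markov kernel $\bar P_{M}$, with proposal $q$ and acceptance probability
\[
\bar\alpha_{M}(\theta,\vt):=\frac12\sum_{\zeta\in\{\theta,\vt\}}\E_{\theta,\zeta}\min\{1,r(\theta,\vt)W\},\qquad W:=\frac{\Psi_{\vt,\zeta}(\bv)}{\Psi_{\theta,\zeta}(\bv)} .
\]
The behaviour of this chain is governed by
\begin{equation}\label{eq:Delta}
X:=\log\frac{\hat L_{\zeta}(\vt)}{\hat L_{\zeta}(\theta)},\qquad\Delta_{M,T}(\theta,\vt;\zeta):=\frac1T\E_{\theta,\zeta}X=\ell_{T}(\vt)-\ell_{T}(\theta)-\frac1T\mathrm{KL}(\Psi_{\theta,\zeta}\,\|\,\Psi_{\vt,\zeta}).
\end{equation}
For $M=1$ this is the normalised increment of the EM objective, in the proximal form of \citet{CH}. Averaging weakens the Kullback--Leibler penalty, for steps of any length.

\begin{thm}\label{thm:acc}
Assume (A1) and let $K:=64b^{31}$. For all $T,M\ge1$ and $\theta,\vt,\zeta\in\Theta$, with $\Lambda:=KT|\vt-\theta|^{2}/M$, we have $\E_{\theta,\zeta}W^{-1}\le e^{\Lambda}$. Consequently $\mathrm{KL}(\Psi_{\theta,\zeta}\|\Psi_{\vt,\zeta})\le\Lambda$ and
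\[
\tfrac12\min\{1,r(\theta,\vt)e^{-\Lambda}\}\le\bar\alpha_{M}(\theta,\vt)\le\min\{1,r(\theta,\vt)\}.
\]
\end{thm}
The proof is in Appendix~\ref{app:A}.

\section{Burn-in with a fixed number of particles}\label{sec:burn}

The results of this section are proved in Appendix~\ref{app:B}.

\subsection{Polylogarithmic burn-in from every initial state}

\begin{description}
\item[(A2)] The functions $\ell_{T}$ converge to a function $\ell$ in $C^{2}(\Theta)$. This limit has a unique global maximiser $\theta_{*}$, which is interior, and $\nabla^{2}\ell(\theta_{*})$ is negative definite.
\end{description}
Nothing is assumed about the other local maxima. By compactness,
\[
\kappa:=\inf_{\theta\ne\theta_{*}}\frac{\ell(\theta_{*})-\ell(\theta)}{|\theta-\theta_{*}|^{2}}>0 .
\]
For upper bounds we use a symmetric proposal $q_{T}$ that requires no knowledge of the model. It draws $\vt\sim\mathcal{N}(\theta,\varsigma^{2}I)$, where with probability $1/3$ each $\varsigma=1$, $\varsigma=T^{-1/2}$, or $\varsigma=2^{-j}$ with $j$ uniform on $\{0,\dots,\lceil\log_{2}T\rceil\}$.

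\begin{thm}\label{thm:fast}
Assume (A1) and (A2), and let $q=q_{T}$. There is a constant $C$ such that, for all sufficiently large $T$ and all $M>K/\kappa$,
\[
\tmix(P_{M})\le C\log^{2}T .
\]
The same holds, with another constant, if $M$ is drawn at each iteration from a fixed distribution that gives positive probability to $\{M>K/\kappa\}$.
\end{thm}

For fixed $M$ the whole burn-in therefore costs $O(T\log^{3}T)$ operations. For large $T$ this is less than one iteration of a pseudo-marginal algorithm with order $T$ particles. By the last statement $\kappa$ need not be known: any distribution for $M$ with unbounded support and finite variance gives the same order of expected cost.

\subsection{Which numbers of particles are enough}

Call $\theta$ \emph{stationary} if $\nabla\ell(\theta)\cdot(\vt-\theta)\le0$ for all $\vt\in\Theta$.
\begin{description}
\item[(A3)] There are finitely many stationary points. Each is a strict local maximiser of $\ell$, or an interior point with non-singular Hessian.
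\end{description}
Call a local maximiser $\theta_{0}\ne\theta_{*}$ \emph{spurious}. The set $\mathsf{E}(\theta_{0}):=\{\vt\ne\theta_{0}:\ell(\vt)\ge\ell(\theta_{0})\}$ is then compact and contains $\theta_{*}$. Define
\[
\Gamma_{M,T}:=\min_{\theta_{0}\text{ spurious}}\ \max_{\vt\in\mathsf{E}(\theta_{0})}\ \max_{\zeta\in\{\theta_{0},\vt\}}\Delta_{M,T}(\theta_{0},\vt;\zeta),
\]
with $\min\emptyset=\infty$. Thus $\Gamma_{M,T}$ is positive when every spurious maximum has a way up whose expected log estimated likelihood ratio is positive.

\begin{thm}\label{thm:dich}
Assume (A1)--(A3), and fix $M\ge1$ and $a>0$. There are $C,c>0$ such that the following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(a)] If $\Gamma_{M,T}\ge a$ and $q=q_{T}$, then $\tmix(P_{M})\le C\log^{2}T$.
\item[(b)] If $\Gamma_{M,T}\le-a$, then $\tmix(P_{M})\ge e^{cT}$ for every proposal density $q$. This remains true if the refreshment is replaced by any $\pi_{\theta}$-invariant update, including an exact draw.
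\end{enumerate}
\end{thm}

Saddle points do not enter the criterion, although they can be fixed points of EM. The chain leaves them through its own fluctuations.

The repeated refreshment is used to obtain the polylogarithmic bound. Without it there is still a transition from exponential to polynomial time, at the same place.

\begin{cor}\label{cor:single}
Fix $M$ and let $P':=\frac12(U_{M}+R)$. Under the hypotheses of Theorem~\ref{thm:fast} or Theorem~\ref{thm:dich}(a), $P'$ has spectral gap at least $c/\log^{2}T$. From any initial law with density $e^{O(T)}$ relative to $\pi$, such as the prior of $(\theta,z)$, it comes within $1/4$ of $\pi$ in $O(T\log^{2}T)$ steps. Under the hypotheses of Theorem~\ref{thm:dich}(b), there is such an initial law from which this takes at least $e^{cT}$ steps.
\end{cor}

\subsection{Comparison with particle Gibbs and with subsampling}

In the limit of large $T$, a negative $\Gamma_{1,T}$ means that some spurious maximum is the unique maximiser of its own EM objective. In that case the following alternatives fail, however many particles they use.

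\begin{cor}\label{cor:others}
Assume (A1)--(A3) and fix $a>0$. There is $c>0$ such that the following hold for all sufficiently large $T$ with $\Gamma_{1,T}\le-a$.
\begin{enumerate}
\item[(a)] Every sampler that alternates a $\pi(z\mid\theta)$-invariant update of $z$ with a $\pi(\theta\mid z)$-invariant update of $\theta$ has mixing time at least $e^{cT}$.
\item[(b)] The subsampled algorithm MHAAR-S \citep[Algorithm~7, with $\zeta_{1}(\theta,\vt)=\theta$]{AYDC}, which averages over $N$ backward-sampled paths, has mixing time at least $e^{cT}/N$.
\end{enumerate}
\end{cor}

So MHAAR-S would need exponentially many paths, whereas the recursion for \eqref{eq:Lhat} sums over $M^{T}$ of them at a cost linear in $T$. This also explains why our results do not conflict with the linear bounds of \citet{STL} and \citet{PZ}.

\section{Ergodic data and the location of the threshold}\label{sec:erg}

The results of this section are proved in Appendix~\ref{app:C}.

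\subsection{A deterministic threshold}

\begin{description}
\item[(A4)] For $t\ge2$, $f_{t,\theta}=f_{\theta}$. For $t\ge1$, $g_{t,\theta}(x)=g_{\theta}(x,Y_{t})$, where $(Y_{t})$ is stationary and ergodic. Assumption (A1) holds with a deterministic $b$, and the logarithms of $f_{1,\theta}$, $f_{\theta}$, $g_{\theta}$ have uniformly bounded continuous $\theta$-derivatives up to order three.
\item[(A5)] The latent variables are independent, that is $f_{\theta}(x,\cdot)=f_{1,\theta}$. For $\theta\ne\vt$, the conditional laws of $Z_{1}$ given $Y_{1}$ under $\theta$ and $\vt$ differ with positive probability.
\end{description}
The data need not come from the model.

\begin{thm}\label{thm:erg}
Assume (A4).
\begin{enumerate}
\item[(a)] Almost surely, $\ell_{T}$ converges in $C^{2}(\Theta)$ to a deterministic function $\ell$, and for each $M$ the function $\Delta_{M,T}$ converges uniformly to a deterministic continuous function $\Delta_{M}$.
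\item[(b)] If $\ell$ satisfies (A2) and (A3), then $\Gamma_{M,T}$ converges almost surely to a constant $\Gamma_{M}$, which is positive for $M>K/\kappa$.
\item[(c)] If in addition (A5) holds and there is a spurious maximum, then $\Gamma_{M}$ is strictly increasing in $M$.
\end{enumerate}
\end{thm}

In case (c), put $M_{*}:=\min\{M:\Gamma_{M}\ge0\}$. By Theorem~\ref{thm:dich}, burn-in is exponential for all $M<M_{*}$, whatever the proposal. With $q_{T}$ it is $O(\log^{2}T)$ for all $M>M_{*}$, and also for $M=M_{*}$ unless $\Gamma_{M_{*}}$ is exactly zero.

\subsection{Example: one more particle}

\begin{cor}\label{cor:example}
For every $M\ge1$ there are $s,\epsilon>0$ for which Example~\ref{ex:run}, with data generated at $\theta=0$, satisfies (A1)--(A4) and $\Gamma_{M}<0<\Gamma_{M+1}$. Almost surely, for all sufficiently large $T$, we then have $\tmix(P_{M})\ge e^{cT}$ for every proposal and $\tmix(P_{M+1})\le C\log^{2}T$ for $q=q_{T}$.
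\end{cor}

The costs per iteration of these two samplers differ by a bounded factor.

\subsection{Several global maxima}

Uniqueness of $\theta_{*}$ cannot be dropped from Theorem~\ref{thm:fast}. When several modes have the same height, as under label switching, averaging divides the exponent of the mixing time by a factor of order $M$ but need not remove it.

\begin{thm}\label{thm:ties}
\begin{enumerate}
\item[(a)] Assume only (A1), and let $q=q_{T}$. There is $C$ such that for all $T\ge4$ and $M\ge1$,
\[
\tmix(P_{M})\le CT^{d}\exp\{K\,\mathrm{diam}(\Theta)^{2}\,T/M\}.
\]
\item[(b)] Assume (A4) and (A5), and suppose that $\ell$ has finitely many global maximisers, and at least two. There is $c>0$ such that almost surely, for every fixed $M$ and every sequence of proposal densities, $\liminf_{T}T^{-1}\log\tmix(P_{M})\ge c/M$.
\end{enumerate}
\end{thm}

\section{Discussion}

In the models considered here, the number of particles needed for a short burn-in is set by a comparison between the information that the particles retain about the current parameter and the likelihood to be gained elsewhere. Both grow linearly in $T$. A fixed amount of averaging can therefore remove every trap, even though the ratio estimates for long jumps become less accurate as $T$ grows.

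The results have limitations. Assumption (A1) is the strong mixing condition common in the theory of particle filters, and it excludes most unbounded state spaces. The constant $K$ is crude, although the criterion of Theorem~\ref{thm:dich} does not depend on it. The constants $C$ may grow exponentially with $d$, because $q_{T}$ finds better modes by blind search. We do not settle the case $\Gamma_{M}=0$, the monotonicity of $\Gamma_{M}$ for dependent latent variables, or whether the polylogarithmic bound holds with one refreshment per iteration.

\appendix

\section{Proofs and auxiliary results for Section~\ref{sec:alg}}\label{app:A}

Throughout the Appendices, $C$ and $c$ denote positive constants that do not depend on $T$ and may change from line to line. We write $B(\theta,\rho)$ for an open ball intersected with $\Theta$. By convexity its volume is at least $c\rho^{d}$ for $\theta\in\Theta$ and $\rho\le1$.

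\subsection{Proof of Theorem~\ref{thm:acc}}

\begin{proof}
We first factorise $\Psi_{\theta,\zeta}$ over time. Define backward and forward functions by $\beta_{T,\theta}:=1$, $F_{1,\theta}:=\gamma_{1,\theta}$ and
\[
\beta_{t-1,\theta}(x):=\int\gamma_{t,\theta}(x,x')\beta_{t,\theta}(x')\lambda(\dd x'),\qquad F_{t+1,\theta}(x):=\frac1M\sum_{i}\frac{F_{t,\theta}(v_{t}^{i})}{m_{t}(v_{t}^{i})}\gamma_{t+1,\theta}(v_{t}^{i},x).
\]
Put $G_{0}:=L(\theta)$ and $G_{t}:=M^{-1}\sum_{i}(F_{t,\theta}\beta_{t,\theta}/m_{t})(v_{t}^{i})$. Then $G_{T}=\hat L_{\zeta}(\theta)$ and $\int F_{t,\theta}\beta_{t,\theta}\,\dd\lambda=G_{t-1}$. Let
\[
w_{t,\theta}:=\frac{F_{t,\theta}\beta_{t,\theta}}{G_{t-1}m_{t}},\qquad\bar w_{t,\theta}:=\frac1M\sum_{i}w_{t,\theta}(v_{t}^{i})=\frac{G_{t}}{G_{t-1}} .
\]
The function $w_{t,\theta}$ depends only on $v_{1:t-1}$, and $\int w_{t,\theta}m_{t}\,\dd\lambda=1$. Since $\Psi_{\theta,\zeta}=\psi_{\zeta}\prod_{t}\bar w_{t,\theta}$, the conditional law of $v_{t}$ given $v_{1:t-1}$ under $\PP_{\theta,\zeta}$ has density $\bar w_{t,\theta}$ relative to $m_{t}^{\otimes M}$.

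The ratio of two values of $F_{t,\theta}$ is at most $b^{4}$, and that of two values of $\beta_{t,\theta}$ is at most $b^{2}$. Hence the probability density $w_{t,\theta}m_{t}$ lies in $[b^{-6},b^{6}]$, and $w_{t,\theta}\in[b^{-7},b^{7}]$.

Next we compare $\theta$ with $\vt$ in the Hilbert metric $d_{H}(F,F'):=\operatorname{osc}\log(F/F')$, as is standard in filter stability \citep{LO}. By the theorem of \citet{Bir}, an integral operator whose kernel lies in $[b^{-2},b^{2}]$, relative to any finite non-zero measure, contracts $d_{H}$ by the factor $\tau:=(b^{4}-1)/(b^{4}+1)$. Let $\delta:=|\vt-\theta|$. Replacing $\gamma_{t,\theta}$ by $\gamma_{t,\vt}$ in such an operator moves its output by at most $4b\delta$ in $d_{H}$. By induction along each recursion,
\[
d_{H}(F_{t,\theta},F_{t,\vt}),\ d_{H}(\beta_{t,\theta},\beta_{t,\vt})\le\frac{4b\delta}{1-\tau}\le4b^{5}\delta .
\]
The log ratio of two probability densities is bounded in absolute value by its oscillation. Thus $|\log(w_{t,\theta}/w_{t,\vt})|\le8b^{5}\delta$, and $|w_{t,\theta}-w_{t,\vt}|\le8b^{12}\delta$.

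Under $m_{t}^{\otimes M}$, the difference $\bar w_{t,\theta}-\bar w_{t,\vt}$ is an average of $M$ independent centred variables. Therefore
\[
\E_{\theta,\zeta}\Big[\frac{\bar w_{t,\theta}}{\bar w_{t,\vt}}\,\Big|\,v_{1:t-1}\Big]=1+\int\frac{(\bar w_{t,\theta}-\bar w_{t,\vt})^{2}}{\bar w_{t,\vt}}\,\dd m_{t}^{\otimes M}\le1+\frac{b^{7}(8b^{12}\delta)^{2}}{M}=1+\frac{K\delta^{2}}{M}.
\]
As $W^{-1}=\prod_{t}\bar w_{t,\theta}/\bar w_{t,\vt}$, successive conditioning gives $\E_{\theta,\zeta}W^{-1}\le e^{\Lambda}$.

The remaining claims follow from Jensen's inequality. We have $\E\log W^{-1}\le\Lambda$. Since $\E W=1$, we have $\E\min\{1,rW\}\le\min\{1,r\}$. Finally, for $r>0$,
\[
\E\min\{1,rW\}\ge\E\frac{1}{1+(rW)^{-1}}\ge\frac{1}{1+r^{-1}e^{\Lambda}}\ge\frac12\min\{1,re^{-\Lambda}\}.\qedhere
\]
\end{proof}

\subsection{Concentration of the averaged ratio}

\begin{lem}\label{lem:conc}
Assume (A1). There are $C,c>0$, depending only on $b$ and $M$, such that:
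\begin{enumerate}
\item[(i)] for every $\bv$, the functions $\log L(\theta)$, $\log\psi_{\zeta}(\bv)$ and $\log\hat L_{\zeta}(\theta)$ are $CT$-Lipschitz in $(\theta,\zeta)$;
\item[(ii)] $|X|\le CT$, and $\PP_{\theta,\zeta}(|X-\E_{\theta,\zeta}X|\ge aT)\le2e^{-ca^{2}T}$ for all $a>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds because $\log\gamma_{t,\theta}$ is $2b$-Lipschitz in $\theta$ and $\log m_{t}$ is $3b$-Lipschitz in $\zeta$. Comparing terms in \eqref{eq:Lhat} gives $|X|\le4T\log b$.

For the tail bound we use the usual coupling argument for bounded differences \citep[see][]{Pau}. Changing the block $v_{t}$ affects only $\gamma_{t},\gamma_{t+1},m_{t},m_{t+1}$ in each term of \eqref{eq:Lhat}, so it changes $X$ by at most $24\log b$. The law $\pi_{\theta}$ is Markov, with transition densities proportional to $\gamma_{t,\theta}(x,\cdot)\beta_{t,\theta}$ and hence at least $b^{-6}$. So $(k_{t},v_{t})$ is a Markov chain whose transition density, relative to the uniform law times $\lambda^{\otimes M}$, is at least $\varepsilon:=b^{-M-5}$. Two copies started from different states at time $t$ can be coupled to differ at time $t+j$ with probability at most $(1-\varepsilon)^{j}$. The Doob martingale of $X$ therefore has increments bounded by $24\varepsilon^{-1}\log b$, and Azuma's inequality applies.
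\end{proof}

\section{Proofs for Section~\ref{sec:burn}}\label{app:B}

\subsection{A drift lemma}

The Lyapunov function will depend on the log-likelihood alone. Its slope is adjusted near the critical values, where progress is slowest.

\begin{lem}\label{lem:drift}
Consider a Markov chain and a function of its state with values in $[0,C_{0}T]$, where $T\ge3$. Write $x$ and $x'$ for its values before and after one step. Let $\mathcal{X}\subset\mathbb{R}$ be non-empty with at most $C_{0}$ points, and put $D(u):=1+\operatorname{dist}(u,\mathcal{X})$. Suppose that for some $c_{0}\in(0,1]$, from every state outside a set $S$,
\begin{align}
\PP(x'>x+u)&\le C_{0}e^{-u}\quad(u>0),\label{eq:G0}\\
\PP\big(x'\le x-c_{0}\sqrt{D(x)}\big)&\ge c_{0},\label{eq:G1}\\
\PP\big(x'\le x-c_{0}D(x)\big)&\ge c_{0}/\log T.\label{eq:G2}
\end{align}
Then from every state the expected hitting time of $S$ is at most $C\log^{2}T$, where $C$ depends only on $c_{0}$ and $C_{0}$.
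\end{lem}

\begin{proof}
Choose $A_{1}\ge1$ with $c_{0}^{2}\sqrt{A_{1}}\ge8C_{0}$, and $A_{2}>0$ with $c_{0}\int_{0}^{c_{0}}e^{A_{2}u}\dd u\ge8C_{0}$. Define
\[
\omega(u):=\exp\big(A_{2}\operatorname{Leb}\{y\ge u:D(y)\le2A_{1}\}\big),\qquad\phi:=\omega/D,\qquad V(x):=\int_{0}^{x}\phi(u)\,\dd u .
\]
The function $\omega$ is non-increasing and lies in $[1,C]$. Hence $0\le V\le C\log T$ on $[0,C_{0}T]$.

Since $D\ge1$ is $1$-Lipschitz, $\phi(x+u)\le(1+u)\phi(x)$ for $u\ge0$. By \eqref{eq:G0}, the expected increase of $V$ satisfies
\[
\E(V(x')-V(x))^{+}=\int_{0}^{\infty}\phi(x+u)\PP(x'>x+u)\,\dd u\le2C_{0}\phi(x).
\]

Let $J:=\E(V(x)-V(x'))^{+}$ be the expected decrease. For $0\le u\le D(x)$ we have $\phi(x-u)\ge\phi(x)/2$. If $D(x)\ge A_{1}$, then \eqref{eq:G1} gives $J\ge c_{0}^{2}\sqrt{A_{1}}\,\phi(x)/2\ge4C_{0}\phi(x)$. If $D(x)<A_{1}$, then $D\le2A_{1}$ on $[x-c_{0},x]$, so that $\phi(x-u)\ge e^{A_{2}u}\phi(x)/2$ for $0\le u\le c_{0}$. Again \eqref{eq:G1} gives $J\ge4C_{0}\phi(x)$. In both cases \eqref{eq:G2} also gives
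\[
J\ge\frac{c_{0}^{2}D(x)\phi(x)}{2\log T}\ge\frac{c_{0}^{2}}{2\log T}.
\]
Averaging the two lower bounds on $J$, we find $\E V(x')-V(x)\le-c_{0}^{2}/(4\log T)$ outside $S$. Optional stopping completes the proof.
\end{proof}

\subsection{Upper bounds on the mixing time}

In this subsection $q=q_{T}$. By Theorem~\ref{thm:acc},
\begin{equation}\label{eq:accsym}
\frac{1}{2b^{2}}\min\Big\{1,e^{T\{\ell_{T}(\vt)-\ell_{T}(\theta)-K|\vt-\theta|^{2}/M\}}\Big\}\le\bar\alpha_{M}(\theta,\vt)\le b^{2}e^{T\{\ell_{T}(\vt)-\ell_{T}(\theta)\}} .
\end{equation}
Let $T$ range over a given set of integers. Say that $\theta_{0}$ \emph{has an exit} if there is $\delta>0$ such that, for every large $T$ in this set, some $\vt_{0}\in\Theta$ satisfies
\[
\ell_{T}(\vt)\ge\ell_{T}(\theta)+\delta\quad\text{and}\quad\bar\alpha_{M}(\theta,\vt)\ge\delta\qquad\text{for all }\theta\in B(\theta_{0},\delta),\ \vt\in B(\vt_{0},\delta).
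\]
By \eqref{eq:accsym} and the uniform convergence of $\ell_{T}$,
\begin{equation}\label{eq:exit}
\theta_{0}\text{ has an exit if }\ \ell(\vt_{0})-\ell(\theta_{0})>K|\vt_{0}-\theta_{0}|^{2}/M\ \text{ for some }\vt_{0}\in\Theta .
\end{equation}

\begin{lem}\label{lem:mix}
Assume (A1) and (A2). Let $\mathcal{C}$ consist of $\theta_{*}$ and finitely many interior critical points of $\ell$ whose Hessians are non-singular and have a positive eigenvalue. Suppose that every point outside $\mathcal{C}$ has an exit. Then for large $T$ there are $n\le C\log^{2}T$ and a probability measure $\nu$ with $\bar P_{M}^{n}(\theta,\cdot)\ge c\nu$ for all $\theta$. Moreover $\tmix(P_{M})\le C\log^{2}T$.
\end{lem}

\begin{proof}
\emph{Step 1: local geometry.} Around each $\theta_{i}\in\mathcal{C}$ fix a small open ball $B_{i}$ at positive distance from the boundary of $\Theta$. Choose it so that, for large $T$, the matrices $\nabla^{2}\ell_{T}$ on $B_{i}$ differ from $\nabla^{2}\ell(\theta_{i})$ by at most half its smallest singular value. For large $T$, the function $\ell_{T}$ then has a critical point $\theta_{i,T}\to\theta_{i}$. For $\theta\in B_{i}$ and $\rho:=|\theta-\theta_{i,T}|$,
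\begin{equation}\label{eq:local}
|\nabla\ell_{T}(\theta)|\ge c\rho,\qquad|\ell_{T}(\theta)-\ell_{T}(\theta_{i,T})|\le C\rho^{2}.
\end{equation}
The critical point near $\theta_{*}$ is the global maximiser $\hat\theta$ of $\ell_{T}$. Put $x(\theta):=T\{\ell_{T}(\hat\theta)-\ell_{T}(\theta)\}$. Taylor's theorem near $\theta_{*}$ and uniform convergence elsewhere give
\begin{equation}\label{eq:growth}
cT|\theta-\hat\theta|^{2}\le x(\theta)\le CT|\theta-\hat\theta|^{2}\qquad(\theta\in\Theta).
\end{equation}
We apply Lemma~\ref{lem:drift} to $\bar P_{M}$, with $\mathcal{X}:=\{x(\theta_{i,T}):\theta_{i}\in\mathcal{C}\}$. Condition \eqref{eq:G0} follows from \eqref{eq:accsym}. We check \eqref{eq:G1} and \eqref{eq:G2} in three regions.

\emph{Step 2: away from $\mathcal{C}$.} The compact set $\Theta\setminus\bigcup_{i}B_{i}$ is covered by finitely many of the balls $B(\theta_{0},\delta)$ in the definition of an exit. From each, the component $\varsigma=1$ of $q_{T}$ decreases $x$ by at least $cT$, with probability at least $c$. Since $D(x)\le CT$, both conditions hold.

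\emph{Step 3: on the slopes near $\mathcal{C}$.} Let $\theta\in B_{i}$. By \eqref{eq:local}, $D(x(\theta))\le1+CT\rho^{2}$. Write $\nabla\ell_{T}(\theta)=\sigma e$ with $\sigma\ge0$ and $|e|=1$. Choose a constant $\varepsilon>0$ small enough that $\varepsilon\sigma\le1$ and that, for $0<h\le\varepsilon\sigma$, every $\vt$ within $h/2$ of $\theta+he$ lies in $\Theta$ and satisfies
\[
\ell_{T}(\vt)-\ell_{T}(\theta)-K|\vt-\theta|^{2}\ge\sigma h/2-Ch^{2}\ge\sigma h/4 .
\]
By \eqref{eq:accsym}, such a proposal is accepted with probability at least $1/(2b^{2})$, whatever $M$ is. It decreases $x$ by at least $T\sigma h/4$.

By \eqref{eq:local} there is a constant $\rho_{0}\ge1$ such that $\rho\ge\rho_{0}T^{-1/2}$ implies $\varepsilon\sigma\ge T^{-1/2}$ and $T\sigma^{2}\ge cD(x(\theta))$. For such $\theta$, take first $h=T^{-1/2}$. The corresponding ball is proposed with probability at least $c$, and the decrease is at least $\sqrt{T}\sigma/4$. This gives \eqref{eq:G1}. Take next $h=\varepsilon\sigma$. One of the scales $2^{-j}$ is within a factor two of $h$, so the ball is proposed with probability at least $c/\log T$. The decrease is at least $\varepsilon T\sigma^{2}/4$, which gives \eqref{eq:G2}.

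\emph{Step 4: at the critical points.} Let $\rho<\rho_{0}T^{-1/2}$, so that $D(x(\theta))\le C$. Suppose $\theta_{i}\ne\theta_{*}$, and let $e$ be a unit eigenvector of $\nabla^{2}\ell(\theta_{i})$ with positive eigenvalue. For a large constant $\rho_{1}$, Taylor's theorem shows that every $\vt$ within $T^{-1/2}$ of $\theta_{i,T}+\rho_{1}T^{-1/2}e$ has $x(\vt)\le x(\theta)-1$. This ball is proposed with probability at least $c$. Since $T|\vt-\theta|^{2}\le C$, the acceptance probability is at least $c$ by \eqref{eq:accsym}. Both conditions hold.

Only $B(\hat\theta,\rho_{0}T^{-1/2})$ remains, and we take it as $S$. By Lemma~\ref{lem:drift}, the expected hitting time of $S$ is at most $C\log^{2}T$.

\emph{Step 5: from hitting to mixing.} By \eqref{eq:growth}, the density of $\pi$ is at most $CT^{d/2}$ and $\pi(S)\ge c$. For $\theta,\vt\in S$ we have $q_{T}(\theta,\vt)\ge cT^{d/2}$ and $\bar\alpha_{M}(\theta,\vt)\ge c$. With $\nu:=\pi(\cdot\mid S)$, it follows that $\bar P_{M}^{j}(\theta,\cdot)\ge c\nu$ for $\theta\in S$ and $j=1,2$. By reversibility, for every $l\ge0$,
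\[
\nu\bar P_{M}^{2l}(S)=\|\bar P_{M}^{l}\mathbf{1}_{S}\|_{L^{2}(\pi)}^{2}/\pi(S)\ge\pi(S).
\]
Every $n\ge2$ can be written as $j+2l+1$ with $j\in\{1,2\}$. Hence $\bar P_{M}^{n}(\theta,\cdot)\ge c\nu$ for all $\theta\in S$ and all $n\ge2$, with $c$ independent of $n$. Markov's inequality for the hitting time and the strong Markov property now give the first claim. In particular, $\bar P_{M}$ is within $1/8$ of $\pi$ after some $n'\le C\log^{2}T$ steps, from every $\theta$.

By \eqref{eq:refresh}, one step of $P_{M}$ is within $1/T$ in total variation of $U_{M}$ followed by an exact draw of $z$. After its first step the latter chain has $z\sim\pi_{\theta}$, and its parameter follows $\bar P_{M}$. So $P_{M}^{n'+1}$ is within $1/8+(n'+1)/T\le1/4$ of $\pi$ from every state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take $\mathcal{C}=\{\theta_{*}\}$. If $M>K/\kappa$, then \eqref{eq:exit} applies to every $\theta_{0}\ne\theta_{*}$ with $\vt_{0}=\theta_{*}$, and Lemma~\ref{lem:mix} gives the bound. The constants are uniform in $M$, because the lower bound in \eqref{eq:accsym} increases with $M$.

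If $M$ is random, the acceptance probability is a mixture of the $\bar\alpha_{M}$. It defines a reversible kernel, satisfies \eqref{eq:accsym} with $M=1$, and is at least $c\bar\alpha_{M}$ for some fixed $M>K/\kappa$. The last property provides the exits, and the proof of Lemma~\ref{lem:mix} uses nothing else.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(a)]
Let $T$ range over the integers with $\Gamma_{M,T}\ge a$, and let $\mathcal{C}$ consist of the stationary points other than the spurious maxima. By (A3) it has the form required in Lemma~\ref{lem:mix}. A non-stationary point has an exit, by \eqref{eq:exit} applied to a short step in a direction of ascent.

Let $\theta_{0}$ be spurious. There are $\vt_{0}$ and $\zeta_{0}\in\{\theta_{0},\vt_{0}\}$ with $\Delta_{M,T}(\theta_{0},\vt_{0};\zeta_{0})\ge a$. By \eqref{eq:Delta}, $\ell_{T}(\vt_{0})\ge\ell_{T}(\theta_{0})+a$. Take $\theta\in B(\theta_{0},\delta)$ and $\vt\in B(\vt_{0},\delta)$, and let $\zeta$ be whichever of them corresponds to $\zeta_{0}$. Write $X_{0}$ for the log ratio at $(\theta_{0},\vt_{0},\zeta_{0})$. By Lemma~\ref{lem:conc}(i), $|X-X_{0}|\le C\delta T$ and $\Psi_{\theta,\zeta}\le e^{C\delta T}\Psi_{\theta_{0},\zeta_{0}}$. For $\delta$ small, independently of $T$, Lemma~\ref{lem:conc}(ii) gives
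\[
\PP_{\theta,\zeta}(X<0)\le e^{C\delta T}\PP_{\theta_{0},\zeta_{0}}(X_{0}<aT/2)\le2e^{C\delta T-ca^{2}T/4}\le\frac12
\]
for large $T$. Hence $\bar\alpha_{M}(\theta,\vt)\ge1/(4b^{2})$, while $\ell_{T}(\vt)-\ell_{T}(\theta)\ge a-4b\delta$. So $\theta_{0}$ has an exit, and Lemma~\ref{lem:mix} applies.
\end{proof}

\subsection{Lower bounds on the mixing time}

We use the bottleneck bound \citep[Chapter~7]{LP}. For a $\pi$-invariant kernel and $A\subset\Theta$, let $\Phi(A)$ be the stationary probability that the parameter moves from $A$ to its complement in one step. Started from $\pi$ conditioned on $\theta\in A$, the chain is outside $A$ at time $n$ with probability at most $n\Phi(A)/\pi(A)$. Thus
\begin{equation}\label{eq:bottle}
\tmix\ge\frac{\pi(A)}{4\Phi(A)}\qquad\text{if }0<\pi(A)\le1/2 .
\end{equation}
Define the overlaps
\[
O_{\zeta}(\theta,\vt):=\int\psi_{\zeta}\min\{\hat L_{\zeta}(\theta),\hat L_{\zeta}(\vt)\}\,\dd\lambda^{\otimes MT},\qquad O(A):=\sup_{\theta\in A,\ \vt\notin A,\ \zeta\in\{\theta,\vt\}}O_{\zeta}(\theta,\vt).
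\]
Note that $O_{\zeta}(\theta,\vt)=L(\theta)\E_{\theta,\zeta}\min\{1,e^{X}\}\le L(\vt)$. Applying $\min\{uy,u'y'\}\le(u+u')\min\{y,y'\}$ to \eqref{eq:flow}, we obtain for every $q$
\begin{equation}\label{eq:Phi}
\Phi(A)\le2\,O(A)/\bar L .
\end{equation}
Invariant updates of $z$ alone do not affect this bound.

\begin{proof}[Proof of Theorem~\ref{thm:dich}(b)]
Let $\theta_{0}$ attain the minimum in $\Gamma_{M,T}$. There are finitely many candidates, so constants may depend on $\theta_{0}$. For $\vt_{0}\in\mathsf{E}(\theta_{0})$ and $\zeta_{0}\in\{\theta_{0},\vt_{0}\}$, Lemma~\ref{lem:conc}(ii) gives
\[
O_{\zeta_{0}}(\theta_{0},\vt_{0})\le L(\theta_{0})\big(e^{-aT/2}+2e^{-ca^{2}T/4}\big).
\]
By Lemma~\ref{lem:conc}(i) there is therefore $\delta>0$ such that, for large $T$, $O_{\zeta}(\theta,\vt)\le L(\theta_{0})e^{-cT}$ whenever $|\theta-\theta_{0}|<\delta$, $\operatorname{dist}(\vt,\mathsf{E}(\theta_{0}))<\delta$ and $\zeta\in\{\theta,\vt\}$. Take $\delta<|\theta_{0}-\theta_{*}|/2$ and $A:=B(\theta_{0},\delta)$.

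The remaining $\vt\notin A$ form a compact set on which $\ell<\ell(\theta_{0})$. For these, $O_{\zeta}(\theta,\vt)\le L(\vt)\le L(\theta_{0})e^{-cT}$ for large $T$. Hence
\begin{equation}\label{eq:OA}
O(A)\le L(\theta_{0})e^{-cT},\qquad\text{while}\qquad\bar L\,\pi(A)\ge cT^{-d}L(\theta_{0}),
\end{equation}
the second bound following by integration over $B(\theta_{0},1/T)$. Also $\pi(A)\to0$, by (A2). Now combine \eqref{eq:bottle}, \eqref{eq:Phi} and \eqref{eq:OA}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Write $\mathcal{E}_{P}$ for the Dirichlet form of $P$. The minorisation in Lemma~\ref{lem:mix} gives $\mathcal{E}_{\bar P_{M}^{n}}\ge(c/2)\operatorname{var}_{\pi}$. So $\bar P_{M}$ has spectral gap at least $c/\log^{2}T$.

Split $H\in L^{2}(\pi)$ as $H_{0}+H_{1}$, with $H_{0}:=\E[H\mid\theta]$. Then $\|H_{1}\|^{2}\le2\mathcal{E}_{R}(H)$ and
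\[
\mathcal{E}_{\bar P_{M}}(H_{0})=\mathcal{E}_{U_{M}}(H_{0})\le2\mathcal{E}_{U_{M}}(H)+4\|H_{1}\|^{2}.
\]
Hence $\operatorname{var}(H)=\operatorname{var}(H_{0})+\|H_{1}\|^{2}\le C\log^{2}T\,\mathcal{E}_{P'}(H)$. As $R$ is positive, the spectrum of $P'$ lies in $[-1/2,1]$, and the bound on the number of steps follows from $L^{2}$ contraction. The prior has density at most $b^{2T}$ relative to $\pi$. For the last claim, start from $\pi$ conditioned on the set $A$ of the preceding proof, which has $\pi(A)\ge e^{-CT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
For $M=1$ we have $O_{\zeta}(\theta,\vt)=\int\min\{p_{\theta},p_{\vt}\}$, and \eqref{eq:OA} holds. By \eqref{eq:bottle} it suffices to bound $\Phi(A)$ in terms of this $O(A)$.

(a) Invariance gives
\[
\Phi(A)\le\E\min\{\pi(A\mid z),\pi(A^{c}\mid z)\}\le2\,\E[\pi(A\mid z)\pi(A^{c}\mid z)].
\]
Put $\bar p(z):=\int\eta(\theta)p_{\theta}(z)\dd\theta$. Since $\log p_{\theta}(z)$ is $2bT$-Lipschitz, $\bar p(z)\ge cT^{-d}\max_{\theta}p_{\theta}(z)$. Therefore
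\[
\Phi(A)\le\frac{2}{\bar L}\int_{A}\int_{A^{c}}\eta(\theta)\eta(\vt)\int\frac{p_{\theta}p_{\vt}}{\bar p}\,\dd\lambda^{\otimes T}\dd\vt\,\dd\theta\le\frac{CT^{d}O(A)}{\bar L}.
\]

(b) In the first branch of MHAAR-S the acceptance probability is
\[
\min\Big\{1,N^{-1}\sum_{i}r_{i}\Big\}\le\sum_{i}\min\{1,r_{i}\},
\]
where $r_{i}$ is the acceptance ratio of $U_{1}$ evaluated at the $i$-th sampled path. In equilibrium each such path has law $\pi_{\theta}$. So the flow density of this branch is at most $N$ times that of $U_{1}$, which is symmetric in $(\theta,\vt)$. The flow of the second branch is the reverse of that of the first, because the involution defining the algorithm exchanges them \citep[proof of Theorem~8]{AYDC}. By \eqref{eq:Phi}, $\Phi(A)\le2N\,O(A)/\bar L$.
\end{proof}

\section{Proofs for Section~\ref{sec:erg}}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:erg}}

\begin{proof}
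(a) Convergence of the log-likelihood and its derivatives is classical \citep[see][]{DMR}; we include a short argument that also covers $\Delta_{M,T}$.

Suppose that $(\Psi,X)$ satisfies Lemma~\ref{lem:conc}(ii), and that another density and function satisfy $|\log(\Psi'/\Psi)|\le\varepsilon T$ and $|X'-X|\le\varepsilon T$, where $\varepsilon\le1$. Under $\Psi'$, the event $|X-\E X|\ge T\sqrt{2\varepsilon/c}$ has probability at most $2e^{-\varepsilon T}$. Hence
\begin{equation}\label{eq:perturb}
T^{-1}|\E'X'-\E X|\le C\sqrt{\varepsilon}+Ce^{-\varepsilon T}.
\end{equation}

To \emph{cut} the model at time $t$ means to replace $f_{t,\theta}$ by $f_{1,\theta}$. A cut preserves (A1). It changes each of $\log L$, $\log\psi_{\zeta}$ and $\log\hat L_{\zeta}$ by at most $C$, and makes all three additive across the cut.

Cut at the times $n+1,2n+1,\dots$. This changes $\ell_{T}$ by at most $C/n$ and, by \eqref{eq:perturb}, changes $\Delta_{M,T}$ by at most $C/\sqrt{n}+o(1)$. In the cut model both quantities are, up to $o(1)$, averages of a bounded function of successive blocks of $n$ observations. These averages converge almost surely by the ergodic theorem for the $n$-step shift. Letting $n\to\infty$ shows that $\ell_{T}$ and $\Delta_{M,T}$ converge almost surely at each fixed argument. A single cut at time $2$ shows that the limits are invariant under the one-step shift, so they are deterministic.

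By Lemma~\ref{lem:conc}(i) and \eqref{eq:perturb}, moving the arguments of $\Delta_{M,T}$ by at most $\delta$ changes it by at most $C\sqrt{\delta}+o(1)$, uniformly. Convergence on a countable dense set therefore implies uniform convergence to a continuous limit.

The derivatives of $\log L$ up to order three are sums of joint cumulants, of order at most three, of bounded functions of pairs $(z_{t-1},z_{t})$ under $\pi_{\theta}$. As $\pi_{\theta}$ has transition densities at least $b^{-6}$, such a cumulant decays geometrically in the largest gap between its time indices. The sums are thus $O(T)$, uniformly in $\theta$. The Arzel\`a--Ascoli theorem gives convergence of $\ell_{T}$ in $C^{2}$.

(b) Convergence of $\Gamma_{M,T}$ follows from (a). By Theorem~\ref{thm:acc}, $\Delta_{M}(\theta_{0},\theta_{*};\zeta)\ge(\kappa-K/M)|\theta_{0}-\theta_{*}|^{2}$, which is positive for $M>K/\kappa$.

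(c) Under (A5), $m_{t}=f_{1,\zeta}$ and $w_{t,\theta}=\pi_{t,\theta}/f_{1,\zeta}$, where $\pi_{t,\theta}$ is the conditional density of $Z_{t}$ given $Y_{t}$. Hence
\begin{equation}\label{eq:iid}
\Delta_{M}(\theta,\vt;\zeta)=\ell(\vt)-\ell(\theta)-\E\Big[\bar w_{1,\theta}\log\frac{\bar w_{1,\theta}}{\bar w_{1,\vt}}\Big],
\end{equation}
the expectation being over $Y_{1}$ and $M$ independent particles from $f_{1,\zeta}$. An average of $M+1$ terms is the average of its leave-one-out averages. By the log-sum inequality, the expectation in \eqref{eq:iid} does not increase when $M$ is replaced by $M+1$.

Equality would force the $M+1$ leave-one-out ratios to coincide almost surely, and then $w_{1,\theta}/w_{1,\vt}$ would take the same value at all the particles. As these are independent, the ratio would be almost surely constant given $Y_{1}$. For $\theta\ne\vt$ this contradicts (A5). So $\Delta_{M}(\theta,\vt;\zeta)$ is strictly increasing in $M$ when $\theta\ne\vt$. The extrema defining $\Gamma_{M}$ are attained, and the claim follows.
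\end{proof}

\subsection{Proof of Corollary~\ref{cor:example}}

\begin{proof}
On $[-1,3]$ we have $|\mu|\le23/24$, so (A1) and (A4) hold with $\lambda$ uniform. The only zero of $\mu$ is $0$, and $\mu'(\theta)=(\theta-1)(\theta-2)/4$. Since $\ell'=-\mu\mu'/(1-\mu^{2})$, the stationary points are $0,1,2$, and all are non-degenerate. This gives (A2) and (A3). The only spurious maximum is $2$. As $24\{\mu(\theta)-\mu(2)\}=(\theta-2)^{2}(2\theta-1)$, we have $\mathsf{E}(2)\subset[-1,1/2]$.

By \eqref{eq:iid}, whose derivation uses only independence, $\Gamma_{M}$ is continuous in $(s,\epsilon)$. First let $\epsilon=0$, so that $w_{1,\theta}=f_{1,\theta}/f_{1,\zeta}$. At $s=0$ we have $\Gamma_{M}=\ell(0)-\ell(2)>0$. For $\zeta\in\{\theta,\vt\}$, one of $\bar w_{1,\theta}$ and $\bar w_{1,\vt}$ equals one. By Jensen's inequality and subadditivity of the square root,
\[
\E\Big[\bar w_{1,\theta}\log\frac{\bar w_{1,\theta}}{\bar w_{1,\vt}}\Big]\ge-2\log\E\sqrt{\bar w_{1,\theta}\bar w_{1,\vt}}\ge-2\log\Big(\sqrt{M}\int\sqrt{f_{1,\theta}f_{1,\vt}}\,\dd\lambda\Big).
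\]
For $\theta=2$ this tends to infinity with $s$, uniformly over $\vt\le1/2$. So $\Gamma_{M}<0$ for large $s$.

Let $s_{M}\in(0,\infty)$ be the largest $s$ at which $\Gamma_{M}=0$. Assumption (A5) holds there, so $\Gamma_{M+1}>0$ at $s_{M}$ by Theorem~\ref{thm:erg}(c). For $s$ slightly larger, $\Gamma_{M}<0<\Gamma_{M+1}$, and these inequalities persist for small $\epsilon>0$. Theorems~\ref{thm:dich} and~\ref{thm:erg} give the mixing times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ties}}

\begin{proof}
(a) Let $\hat\theta$ maximise $\ell_{T}$ and put $\Lambda:=K\operatorname{diam}(\Theta)^{2}T/M$. After any iteration of $P_{M}$, the conditional law of $z$ given $\theta$ is within $1/T$ of $\pi_{\theta}$. Consider the next iteration and a proposal $\vt\in B(\hat\theta,1/T)$, for which $r(\theta,\vt)\ge c$ and $q_{T}(\theta,\vt)\ge c$. By Theorem~\ref{thm:acc} and Markov's inequality, $W\ge e^{-\Lambda}/4$ with probability at least $3/4-1/T\ge1/2$.

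So after two iterations from any state, the law of the parameter dominates $ce^{-\Lambda}$ times Lebesgue measure on $B(\hat\theta,1/T)$. The conditional law of $z$ is again within $1/T$ of $\pi_{\theta}$. Any two such joint laws therefore share a mass of at least $cT^{-d}e^{-\Lambda}(1-2/T)$. Iterating this contraction gives the bound.

(b) Put small balls $A_{1},\dots,A_{n}$ with disjoint closures around the global maximisers, and let $\ell_{*}:=\max\ell$. Each ball has $\bar L\pi(A_{i})\ge e^{T(\ell_{*}-o(1))}$, and at least one has $\pi(A_{i})\le1/2$. If $\vt$ lies in no ball, then $O_{\zeta}(\theta,\vt)\le L(\vt)\le e^{T(\ell_{*}-c)}$ for large $T$.

Now let $\theta$ and $\vt$ lie in different balls. With expectations over independent particles from $f_{1,\zeta}$, and the data fixed,
\[
O_{\zeta}(\theta,\vt)\le\sqrt{L(\theta)L(\vt)}\,\prod_{t}\E\sqrt{\bar w_{t,\theta}\bar w_{t,\vt}} .
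\]
Under (A5) the weights are at most $b^{4}$, so
\[
1-\E\sqrt{\bar w_{t,\theta}\bar w_{t,\vt}}=\frac12\E\big(\sqrt{\bar w_{t,\theta}}-\sqrt{\bar w_{t,\vt}}\big)^{2}\ge\frac{\E(\bar w_{t,\theta}-\bar w_{t,\vt})^{2}}{8b^{4}}\ge\frac{\|\pi_{t,\theta}-\pi_{t,\vt}\|_{1}^{2}}{8b^{4}M}.
\]
The averages $T^{-1}\sum_{t}\|\pi_{t,\theta}-\pi_{t,\vt}\|_{1}^{2}$ are uniformly Lipschitz in $(\theta,\vt)$. By the ergodic theorem they converge uniformly, almost surely, to a continuous function, which by (A5) is positive for $\theta\ne\vt$. Hence $O(A_{i})\le e^{T(\ell_{*}-c/M+o(1))}$, with $c$ independent of $M$. The result follows from \eqref{eq:bottle} and \eqref{eq:Phi}.
\end{proof}

\end{document}
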